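\documentclass[aps,twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Inverse power law density and the critical kernel of the log-squared ensemble:\\ a proof by contour integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Muttalib and Ismail found that the unitary ensemble with potential $(2/\gamma)\,\mathrm{arcsinh}^2x$, viewed at fixed $\gamma$ on the scale $x\sim N^{\alpha}$ with $\alpha>0$, has an inverse power law density and the correlations of a critical ensemble, up to corrections of order $e^{-2\pi^2/\gamma}$ for small $\gamma$. We give a short self-contained proof, based on one shift of contour and Cauchy's estimate for Taylor coefficients. It needs no formula or asymptotics for the orthogonal polynomials and no theta function identity. It also gives the corrections exactly for every fixed $\gamma>0$, with a bound on the finite $N$ error.
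\end{abstract}

\maketitle

\section{Introduction}

All eigenvalue correlations of a rotationally invariant unitary ensemble are determinants of a two-level kernel. For the Gaussian ensemble of $N\times N$ matrices, the large $N$ behavior of this kernel is usually read off from that of the Hermite polynomials, and in the bulk one finds the sine kernel \cite{mehta}. A potential that grows only like $\ln^2|x|$ behaves differently. Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN} showed that it leads, for small values of a parameter $\gamma$, to the kernel
\be\label{KC}
K^C(\zeta,\eta)=\frac{\gamma}{2\pi}\,
\frac{\sin[\pi(\zeta-\eta)]}{\sinh[\gamma(\zeta-\eta)/2]},
\ee
which characterizes the critical ensembles \cite{KM}.

For eigenvalue densities with power law tails, Cizeau and Bouchaud (CB) proposed the scaling $x=N^{\alpha}u$ with $\alpha>0$ \cite{CB}. Muttalib and Ismail \cite{MI} applied it to the log-squared potential of Eq.~(\ref{V}) below. Their result is that for fixed $\gamma\ll\pi^2$ and large $N$, apart from terms of order $e^{-2\pi^2/\gamma}$, the scaled kernel at $u,v>0$ is
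\be\label{KP}
K^P(u,v)=\frac{\sin\left[\frac{\pi}{\gamma}\ln\frac uv\right]}{\pi(u-v)}.
\ee
This kernel has density $1/(\gamma u)$, and unfolding turns it into $K^C$.

The derivation in Ref.~\onlinecite{MI} draws on a good deal of special function theory. It starts from the orthogonality relation for the $q^{-1}$-Hermite polynomials \cite{IM,AFW}. It then inserts into the Christoffel--Darboux formula the asymptotics of Ismail and Zhang \cite{IZ}, which involve a parity and a fractional part that must be followed separately in degrees $N$ and $N-1$. Jacobi's imaginary transformation produces the sine. Euler's pentagonal number theorem and Poisson summation give the prefactor.

The closest other calculation is that of Muttalib, Chen and Ismail (Sec.~2.2 of Ref.~\onlinecite{MCI}), who wrote the large $N$ kernel of the same model, at fixed unscaled arguments, as a product of theta functions. They use the Ismail--Masson evaluation of the limiting kernel \cite{IM}, the triple product identity and the imaginary transformation. To reach the CB scaling that way one would also need an estimate for arguments that grow with $N$. The related Stieltjes--Wigert ensemble has likewise been treated through the asymptotics of its polynomials \cite{forrester,TK}.

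In this paper we prove the result of Ref.~\onlinecite{MI} without these tools. We write down a candidate for the kernel and check two things: it reproduces weighted polynomials, and it is close to a weighted polynomial of degree less than $N$. The first is a residue calculation and the second is a truncation of a Taylor series.

The elementary ideas involved have well known sources. Stieltjes made oscillatory integrals against a log-normal weight vanish by completing the square and using oddness \cite{stieltjes}. Our candidate has the form of a de Branges kernel \cite{dB}. Comparing reproducing kernels in $L^2$, in place of finding asymptotics of polynomials, is in the spirit of Lubinsky's approach to universality \cite{lubinsky}. The limiting kernel itself is known from Refs.~\onlinecite{MI,IM,MCI}; our contribution is the proof, with its error bounds.

\section{The model}

Fix $\gamma>0$. The $N$ real eigenvalues have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i e^{-V(x_i)}$, where
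\be\label{V}
V(x)=\frac{2}{\gamma}\left[\ln\left(x+\sqrt{1+x^2}\right)\right]^2 .
\ee
Throughout we write
\be
x=\sinh\gamma s,\qquad y=\sinh\gamma t,\qquad p=e^{-\pi^2/\gamma},
\ee
and $\omega(x)=e^{-V(x)/2}=e^{-\gamma s^2}$. The letter $C$ denotes constants that depend only on $\gamma$. Inner products and norms are those of $L^2(\mathbb R,dx)$.

A \emph{weighted polynomial} is a function $f=P\omega$, where $P$ is a real polynomial. Let $\Pi_N$ be the orthogonal projection onto the weighted polynomials with $\deg P<N$. The two-level kernel is \cite{mehta}
\be\label{KN}
K_N(x,y)=\sum_{n=0}^{N-1}\phi_n(x)\phi_n(y),
\ee
where $\phi_0,\dots,\phi_{N-1}$ is any orthonormal basis of that space.

To define the candidate, let $\nu_k=(-1)^k(2k+1)$ for $k\ge0$. The sequence $1,-3,5,-7,\dots$ lists each integer congruent to $1$ modulo $4$ once. Put
\be\label{E}
e_k(s)=p^{k(k+1)}e^{i\pi\nu_ks},\qquad E(s)=\sum_{k=0}^\infty e_k(s),
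\ee
and
\be\label{M}
M(x,y)=\frac{\im\big[E(s)\overline{E(t)}\big]}{\pi(x-y)}.
\ee
Here and below, such quotients are extended by continuity. The kernel $M$ is real and symmetric. Since $E$ is smooth and bounded on the real line, $M_y\equiv M(\cdot,y)$ belongs to $L^2$. We will compare $K_N$ with $M/\lambda$, where
\be\label{lambda}
\lambda=\sum_{k=0}^\infty(-1)^k(2k+1)p^{2k(k+1)}=1-3p^4+\cdots .
\ee

\section{The two-level kernel}

\emph{Reproduction.} We first show that every weighted polynomial $f=P\omega$ satisfies
\be\label{rep}
\langle M_y,f\rangle=\mu(t)f(y)
\ee
for all real $y$, where $\mu$ is a continuous periodic function that does not depend on $f$ and has mean value $\lambda$.

Consider the principal value integral
\be
I_k=\frac{1}{\pi i}\,\mathrm{PV}\!\int_{-\infty}^{\infty}\frac{f(x)\,e_k(s)}{x-y}\,dx .
\ee
With $c_k=i\pi\nu_k/(2\gamma)$, completing the square gives
\be\label{square}
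e^{-\gamma s^2}e_k(s)=p^{2k(k+1)+1/4}\,e^{-\gamma(s-c_k)^2}.
\ee
In the variable $s$ the integrand is therefore
\[
p^{2k(k+1)+1/4}\,e^{-\gamma(s-c_k)^2}P(x(s))\,\frac{x'(s)}{x(s)-y}.
\]
It is meromorphic, with Gaussian decay at both ends of every horizontal strip. We shift the contour to the line $s=c_k+r$, $r\in\mathbb R$. On this line $x=i\cosh\gamma r$, so the integrand has no pole and is odd in $r$. Its integral vanishes, and only the residues remain.

The poles that contribute are the solutions of $x(s)=y$ between the two lines,
\[
s_j=(-1)^jt+(-1)^k\,\frac{i\pi j}{\gamma},\qquad 0\le j\le k,
\]
and $x'/(x-y)$ has residue $1$ at each. Writing $l=k-j$, we have $s_j-c_k=(-1)^j(t-c_l)$. By Eq.~(\ref{square}) with index $l$, the residue of the integrand at $s_j$ is
\[
f(y)\,p^{2k(k+1)-2l(l+1)}e_l(t)=f(y)\,\frac{p^{2k(k+1)}}{\overline{e_l(t)}} .
\]
The real pole $s_0=t$ counts with weight one half. The contour moves up for even $k$ and down for odd $k$. Hence
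\be\label{Ik}
I_k=f(y)\,(-1)^kp^{2k(k+1)}
\Bigg[\frac{1}{\overline{e_k(t)}}+\sum_{l<k}\frac{2}{\overline{e_l(t)}}\Bigg].
\ee

We may sum over $k$ inside the principal value. To see this, write $e_k(s)=e_k(t)+[e_k(s)-e_k(t)]$, and note that the bracket divided by $x-y$ has the summable bound $(\pi/\gamma)(2k+1)p^{k(k+1)}$. Thus $\langle M_y,f\rangle=\re\big[\overline{E(t)}\sum_kI_k\big]$, which is Eq.~(\ref{rep}) with
\[
\mu(t)=\re\sum_{k=0}^\infty(-1)^kp^{2k(k+1)}
\Bigg[\frac{E(t)}{e_k(t)}+2\sum_{l<k}\frac{E(t)}{e_l(t)}\Bigg].
\]
The $k$th term is bounded by $C(2k+1)p^{k(k+1)}$, so the series converges uniformly. Each $E/e_l$ is a Fourier series of period $1/2$ with constant term $1$. The bracket therefore has mean $2k+1$, and $\mu$ has mean $\lambda$.

\emph{Approximation.} Let $R_n=\sinh(\gamma n/2)$ for $n\ge1$. We next show that $M_y$ has an everywhere convergent expansion $M_y(x)=\sum_{n\ge0}b_n(y)x^n\omega(x)$, with real coefficients, such that
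\be\label{terms}
|b_n(y)|\,\|x^n\omega\|\le Ce^{-\gamma n/4}
\quad\text{if } R_n\ge2|y| .
\ee

The sum $\sum_{m\in\mathbb Z}e^{-(\theta+2\pi m)^2/\gamma}$ is an even, $2\pi$-periodic entire function of $\theta$, and hence an entire function of $\cos\theta$. So
\be\label{B}
B(z)=p^{-1/4}\sum_{m\in\mathbb Z}e^{-(\theta+2\pi m)^2/\gamma},
\qquad iz=\cos\theta,
\ee
is an entire function of $z$. For real $z=x$ we can take $\theta=\pi/2-i\gamma s$. Expanding the squares then gives, term by term, $E(s)=\omega(x)B(x)$. It follows that $M_y=F_y\,\omega$, where
\be
F_y(z)=\frac{B(z)\overline{E(t)}-\overline{B(\bar z)}E(t)}{2\pi i\,(z-y)} .
\ee
The numerator vanishes at $z=y$, so $F_y$ is entire. It is real on the real axis, and we let $b_n(y)$ be its Taylor coefficients at $0$.

Since $|\cos\theta|\ge\sinh|\im\theta|$, on the circle $|z|=R_n$ we have $|\im\theta|\le\gamma n/2$. Taking absolute values in Eq.~(\ref{B}) gives $|B(z)|\le Ce^{\gamma n^2/4}$ there. If $R_n\ge2|y|$, then $|z-y|\ge R_n/2$ on this circle, and Cauchy's estimate yields
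\[
|b_n(y)|\le \frac{Ce^{\gamma n^2/4}}{R_n^{\,n+1}}
\le C\,2^ne^{-\gamma n^2/4-\gamma n/2}.
\]
The last step uses the boundedness of $(1-e^{-\gamma n})^{-n-1}$. On the other hand,
\begin{align*}
\|x^n\omega\|^2&\le2\gamma\,4^{-n}\int_0^\infty e^{(2n+1)\gamma s-2\gamma s^2}ds\\
&\le C\,4^{-n}e^{\gamma n^2/2+\gamma n/2}.
\end{align*}
These two bounds prove Eq.~(\ref{terms}). In particular the expansion of $M_y$ converges in $L^2$ for every real $y$. Its first $N$ terms lie in the range of $\Pi_N$, so
\be\label{tail}
\|(1-\Pi_N)M_y\|\le Ce^{-\gamma N/4}\quad\text{if } |y|\le R_N/2 .
\ee

\emph{Comparison.} The expansion of $M_x$ converges both pointwise and in $L^2$, so Eq.~(\ref{rep}) also holds for $f=M_x$. By symmetry in $x$ and $y$,
\be\label{MM}
\langle M_x,M_y\rangle=\mu(t)M(x,y)=\mu(s)M(x,y).
\ee
The real analytic function $M(x,0)=E(0)\im E(s)/(\pi x)$ is not identically zero, so its zeros are isolated. Setting $y=0$ in Eq.~(\ref{MM}) shows that the continuous function $\mu$ is constant. It therefore equals its mean $\lambda$. Moreover $\lambda\ne0$, because $\lambda M(0,0)=\|M_0\|^2>0$.

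Equation (\ref{rep}) now reads $\langle M_y,\phi_n\rangle=\lambda\phi_n(y)$. With Eqs.~(\ref{KN}) and (\ref{MM}) this gives
\begin{align*}
\lambda^2K_N(x,y)&=\langle\Pi_NM_x,\Pi_NM_y\rangle\\
&=\lambda M(x,y)\\
&\quad-\langle(1-\Pi_N)M_x,(1-\Pi_N)M_y\rangle .
\end{align*}
We bound the last term by the Cauchy--Schwarz inequality and Eq.~(\ref{tail}). The conclusion is that for every fixed $\gamma>0$, all $N\ge1$ and all $|x|,|y|\le\frac12\sinh(\gamma N/2)$,
\be\label{main}
\left|K_N(x,y)-\frac{M(x,y)}{\lambda}\right|\le Ce^{-\gamma N/2}.
\ee

\section{Results and discussion}

It remains to write Eq.~(\ref{main}) in the scaled variables. Since $E(s+1)=-E(s)$, the function $\im[E(s)\overline{E(t)}]$ vanishes whenever $s-t$ is an integer. Therefore
\be\label{Omega}
\Omega(s,t)=\frac{\im\big[E(s)\overline{E(t)}\big]}{\lambda\sin[\pi(s-t)]}
\ee
is smooth, with period $1$ in each variable, and
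\be\label{factor}
\frac{M(x,y)}{\lambda}=\frac{\sin[\pi(s-t)]}{\pi(x-y)}\,\Omega(s,t).
\ee

The factor $\Omega$ is close to $1$ for small $\gamma$. Suppose that $\gamma\le\pi^2$, so that $p\le1/e$. The difference $\im[E(s)\overline{E(t)}]-\sin[\pi(s-t)]$ vanishes for integer $s-t$, and its derivative in $s$ is bounded by
\[
\pi\sum_{(k,l)\ne(0,0)}(2k+1)\,p^{k(k+1)+l(l+1)}\le5\pi p^2 .
\]
As $|\sin\pi r|\ge2\,\mathrm{dist}(r,\mathbb Z)$, we get $|\lambda\Omega-1|\le8p^2$. The alternating series (\ref{lambda}) gives $1-3p^4\le\lambda\le1$. Hence, for all real $s,t$,
\be\label{small}
|\Omega(s,t)-1|\le9\,e^{-2\pi^2/\gamma}\qquad(0<\gamma\le\pi^2).
\ee

Now let $L=L_N$ be any scale such that
\be\label{L}
L\to\infty,\qquad Le^{-\gamma N/2}\to0 .
\ee
The CB scale $L=N^\alpha$ qualifies for every $\alpha>0$. Put $x=Lu$ and $y=Lv$, with $u,v$ in a fixed compact subinterval of $(0,\infty)$, and define
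\be
\zeta=\frac{\ln u}{\gamma},\qquad\eta=\frac{\ln v}{\gamma},\qquad
\delta=\frac{\ln(2L)}{\gamma}.
\ee
Then $s=\zeta+\delta+\epsilon(u)$, where
\[
\epsilon(u)=\frac1\gamma\ln\frac{1+\sqrt{1+(Lu)^{-2}}}{2}.
\]
Both $\epsilon$ and $\epsilon'$ are $O(L^{-2})$, so $s-t=\zeta-\eta+O(L^{-2}|u-v|)$. Substituting in Eqs.~(\ref{main}) and (\ref{factor}) gives the final result. \emph{For every fixed $\gamma>0$ and every scale obeying Eq.~(\ref{L}),}
\begin{align}
L\,K_N(Lu,Lv)&=K^P(u,v)\,\Omega(\zeta+\delta,\eta+\delta)\nonumber\\
&\quad+O\big(L^{-2}+Le^{-\gamma N/2}\big)\label{result}
\end{align}
\emph{as $N\to\infty$, uniformly for $u,v$ in compact subsets of $(0,\infty)$, including $u=v$.}

Equations (\ref{result}) and (\ref{small}) are the theorem of Muttalib and Ismail, with bounds on the neglected terms. For $\gamma\le\pi^2$ the scaled kernel is $K^P$, up to a relative correction of at most $9e^{-2\pi^2/\gamma}$ and an error that vanishes as $N\to\infty$. To this accuracy the density is
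\be
\sigma(u)=K^P(u,u)=\frac1{\gamma u}.
\ee
Since $u-v=2\sqrt{uv}\,\sinh[\gamma(\zeta-\eta)/2]$, the unfolded kernel is
\be
\frac{K^P(u,v)}{\sqrt{\sigma(u)\sigma(v)}}=K^C(\zeta,\eta),
\ee
so the ensemble is critical. Letting $\gamma\to0$ after $N\to\infty$, with $\zeta$ and $\eta$ fixed, gives the sine kernel. The negative tail behaves in the same way because $V$ is even.

Reference~\onlinecite{MI} reaches the CB scaling through the parametrization $x=\sinh(\gamma N\tau+\ln u)$, where either $\tau\in(0,1/2)$ is fixed or $\gamma N\tau=\alpha\ln N$. At fixed $\gamma$, both cases are covered by Eq.~(\ref{result}) with $L=e^{\gamma N\tau}/2$, since then $x/L=u+O(L^{-2})$. Our constants depend on $\gamma$, and we make no claim about limits in which $\gamma$ varies with $N$.

The terms of order $p^2$ that are dropped in Ref.~\onlinecite{MI} do not disappear at large $N$. On the diagonal, Eq.~(\ref{Omega}) gives
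\[
\Omega(s,s)=1-2p^2\cos4\pi s+O(p^4).
\]
For small fixed $\gamma$ and $L=N^\alpha$, the scaled density thus keeps an exponentially small ripple that is periodic in $\ln N$. The factor $\Omega$ in Eq.~(\ref{result}) cannot be omitted from an exact statement.

Finally, the proof shows where the critical kernel comes from. The case $k=0$ of Eq.~(\ref{Ik}) involves a single pole, and it says that
\[
\int_{-\infty}^\infty\frac{\sin[\pi(s-t)]}{\pi(x-y)}\,f(x)\,dx=f(y)
\]
exactly, for every weighted polynomial $f$ and every $\gamma>0$. Far out in the tail $s-t$ approaches $\gamma^{-1}\ln(x/y)$, and this reproducing kernel becomes $K^P$. The terms with $k\ge1$ serve only to remove the branch points of $e^{i\pi s}/\omega(x)$ at $x=\pm i$, so that the kernel can be approximated by weighted polynomials.

\end{document}
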